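# One-Sided Quadratic Event Triggering Can Lose an Unbounded Factor of Stability Margin Under Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent event-triggering scheme for linear time-delay systems updates the input only when the sampling error raises the derivative of a quadratic function. Without delay, such a one-sided rule can implement every stabilizing gain. We show that with a time-varying state delay it can lose an arbitrarily large factor of stability margin, where stability is required for all bounded continuous delays with a common overshoot constant. For every $\Gamma\ge1$ we construct a single-input plant of dimension $O(\Gamma^{49})$ that a linear gain stabilizes even when the delayed term is multiplied by $\Gamma$. With the original delayed term, the one-sided rule fails for every gain, quadratic function and threshold. Every choice that satisfies the usual delay-free design inequality has an exponentially growing solution under some bounded delay. Conversely, a continuous-feedback margin of $3n^{3/2}$ in dimension $n$ is always enough for the same rule. The worst-case loss therefore lies between two powers of the dimension.

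## I. Introduction

Event-triggered control holds the input constant until the sampling error violates a threshold. A *norm rule* bounds the size of the error [1]. A *one-sided rule* bounds only its contribution to the derivative of a Lyapunov function, and ignores errors that lower this derivative [2], [3]. For delay-free linear systems, both kinds can implement any stabilizing gain.

State delays complicate matters. The rule of [1] may exhibit Zeno behavior [4]. This can be prevented by impulses [4], by checking the rule on a sampling grid [5], or by adding a decaying exponential to the threshold [6]. Zhang [7] combined such an exponential with a one-sided quadratic rule. Under a linear matrix inequality (LMI), a Halanay-type lemma then gives exponential stability for every bounded continuous delay, with an overshoot constant independent of the delay. The proof of that lemma was repaired in [8], with no change to its statement. The tolerance of large errors is presented in [7] as an advantage over [6].

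Since the LMI is only sufficient, one may hope that a better analysis would extend the scheme to every plant that linear feedback stabilizes for all delays. We show that this is impossible, even up to a constant factor in the delayed term (Theorem 1). The obstruction lies in the rule itself, so it does not depend on the method of stability analysis. A norm rule stabilizes the same plants. We also show that the loss is at most $3n^{3/2}$ in dimension $n$ (Theorem 2), whereas the loss of the LMI is unbounded already for $n=3$. The criteria in [4]–[8] are sufficient conditions, and we know of no earlier lower bound that covers all tunings of the one-sided rule.

Our counterexample uses the delay to keep the state on a hyperplane where the rule cannot fire. This is related to zero-dynamics attacks [9] and to attacks that suppress triggering [10]. Those works inject false signals, whereas here only an admissible delay is chosen. The stagewise construction of a growing solution follows the pattern of necessity proofs in $\ell_1$ robust control [11]. The main new ingredient is a linear system whose peak gain becomes much larger when its state is confined to *any* hyperplane.

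Section II states the problem, and Section III proves two peak-gain estimates. Section IV contains the two theorems. Examples and conclusions follow in Sections V and VI.

*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$. The sum and maximum norms of a vector are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For an initial function, $\|\phi\|=\sup_t\|\phi(t)\|$. The imaginary unit is $\mathrm i$, and $E^\dagger$ is a right inverse of $E$.

## II. Problem Formulation

Consider the plant

$$
\dot x(t)=A_1x(t)+A_2x(t-\tau(t))+Bu(t),\qquad x=\phi \text{ on } [-\bar\tau,0], \tag{1}
$$

where $x(t)\in\mathbb R^n$, and $\phi\not\equiv0$ and $\tau:[0,\infty)\to[0,\bar\tau]$ are continuous. The input is $u(t)=Kx(t_k)$ on $[t_k,t_{k+1})$, with $t_0=0$. Put $\epsilon(t)=x(t_k)-x(t)$ and $V=x^\top Px$. The rule of [7] is

$$
t_{k+1}=\inf\{t>t_k:\ 2x^\top PBK\epsilon\ge\sigma V+\zeta(t)\},\qquad
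\zeta(t)=\alpha e^{-\beta t}\sup\phi^\top P\phi . \tag{2}
$$

A *tuning* is any choice of $K$, $P=P^\top>0$, $\sigma\ge0$ and $\alpha,\beta>0$. By Gronwall's inequality, solutions grow at most exponentially, at a rate independent of the delay. Since $\zeta>0$, events cannot accumulate, and solutions exist for all time.

We call a closed loop *uniformly stable for all delays* (USD) if there is a constant $C$ such that, for every $\bar\tau$, some $\eta>0$ gives

$$
\|x(t)\|\le C\|\phi\|e^{-\eta t}\qquad\text{for all }\phi,\ \tau(\cdot)\text{ and }t\ge0 .
$$

The proof of [7, Theorem 1] shows that (1)–(2) is USD if, with $H=A_1+BK$,

$$
\begin{bmatrix}H^\top P+PH+(b+h)P&PA_2\\ A_2^\top P&-bP\end{bmatrix}<0 \tag{3}
$$

for some $b>0$ and $h>\alpha+\sigma$. Every such tuning satisfies the delay-free design inequality

$$
(A_1+BK)^\top P+P(A_1+BK)+\sigma P<0. \tag{4}
$$

For comparison, we use a norm rule of the type studied in [6]:

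$$
t_{k+1}=\inf\{t>t_k:\ \|\epsilon\|^2\ge\alpha\|\phi\|^2e^{-\beta t}\}. \tag{5}
$$

Our objective is to compare the plants that can be made USD by (2) with those that can be made USD by continuous feedback $u=Kx$. Two observations will be used repeatedly.

*Monotonicity.* For a single input, every event of (2) satisfies

$$
2B^\top Px(t_k)\,\big(u(t_k^-)-u(t_k)\big)\ge\zeta(t_k)>0,\qquad k\ge1. \tag{6}
$$

Hence no event occurs where $B^\top Px=0$, and $u$ is monotone on every interval on which $B^\top Px\neq0$.

*Replay.* Suppose the solution is known up to time $t'$, and let $I$ be a compact interval of past times containing $t'-\tau(t')$. Let $v:[t',t'']\to\operatorname{conv}x(I)$ be piecewise continuous. Then $\tau$ can be continued, with $t-\tau(t)\in I$, so that the primitive of $x(t-\tau(t))-v(t)$ is uniformly as small as we wish.

To see this, approximate $v$ by a step function with short steps, and write each value as a convex combination of past states. Let $t-\tau(t)$ rest at the corresponding times for the corresponding fractions of the step, moving quickly in between. Integration by parts shows that the response of any linear time-invariant system to $x(t-\tau(t))$ is then uniformly close to its response to $v$. We call this *replaying* $v$.

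## III. Peak-Gain Inequalities

This section concerns systems

$$
\dot z=Az+Ew+F\psi,\qquad z\in\mathbb R^{n_0},\quad w\in\mathbb R^m,\quad \psi\in\mathbb R . \tag{7}
$$

In the following lemma the gain from $w$ to the outputs is small when $\psi=0$. It is large whenever $\psi$ is used to keep $z$ on a hyperplane.

**Lemma 1.** *For every $G\ge1$ there are a Hurwitz matrix $A$, a surjective matrix $E$, a vector $F\ne0$ and nonzero rows $c_1,\dots,c_q$ spanning $\mathbb R^{n_0}$, with $n_0,m,q=O(G^{12}\log^{24}(2G))$, and constants $T,C_0$ such that:*

*(i) $\sum_i\int_0^\infty\|c_ie^{At}E\|_1\,dt\le1$.*

*(ii) For every row $p\neq0$ there are smooth solutions $(z^i,w^i,\psi^i)$, $1\le i\le q$, of (7) on $[0,T]$ with $z^i(0)=0$, $\psi^i(0)=0$ and*

$$
pz^i\equiv0,\qquad \|w^i(t)\|_\infty\le1,\qquad |\psi^i|+|\dot\psi^i|\le C_0,\qquad \sum_ic_iz^i(T)\ge G .
$$

*Proof.* **The system.** Fix an integer $N\ge2$ and a prime $R\in(N,2N]$. Put

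$$
D=2N+1,\qquad \mathcal J=\{\pm1,\dots,\pm N\},\qquad \delta=(6N^2)^{-2},\qquad \omega_a=2\pi a/D .
$$

The state consists of complex numbers $z_{l,j}$, with $1\le l\le R$, $j\in\mathcal J$ and $z_{l,-j}=\overline{z_{l,j}}$. The real inputs $w_{l,a}$ are indexed by $1\le l\le R$ and $1\le a\le D$. Let

$$
\dot z_{l,j}=(\mathrm ij-\delta)z_{l,j}+\delta\Big(\frac1D\sum_ae^{-\mathrm ij\omega_a}w_{l,a}+f_{l,j}\psi\Big),\qquad f_{l,j}=e^{2\pi\mathrm i\,lj|j|/R},
$$

and $y_l=\sum_jz_{l,j}$. Discrete Fourier inversion shows that $E$ is surjective.

The kernel $\mathcal D(t)=\sum_{j\in\mathcal J}e^{\mathrm ijt}$ satisfies $|\mathcal D(t)|\le\min\{2N,1+\pi/|t|\}$ for $|t|\le\pi$. Therefore

$$
\Lambda:=\max_t\frac1D\sum_a|\mathcal D(t-\omega_a)|=O(\log N).
$$

Writing $\langle\cdot\rangle$ for the mean over a period, we have $1\le\langle|\mathcal D|\rangle\le\Lambda$. The impulse response from $w_{l,a}$ to $y_l$ is $\delta e^{-\delta t}\mathcal D(t-\omega_a)/D$. So an input with $\|w(t)\|_\infty\le1$ contributes at most $\Lambda$ to $|y_l|$.

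**Periodic solutions.** Write $pz=\sum p_{l,j}z_{l,j}$ with $p_{l,-j}=\overline{p_{l,j}}$. Consider real trigonometric inputs with frequencies in $\mathcal J$, together with their periodic responses. Call such a solution *hidden* if $pz\equiv0$ and $\|w(t)\|_\infty\le1$. Put

$$
\kappa_{kj}=\frac{\delta}{\delta+\mathrm i(k-j)},\qquad
g(k)=\sum_{l,j}\kappa_{kj}p_{l,j}f_{l,j},\qquad
h_{l,a}(k)=\frac1D\sum_j\kappa_{kj}p_{l,j}e^{-\mathrm ij\omega_a}.
$$

Let $\iota$ range over the pairs $(l,a)$. In Fourier coefficients, $pz\equiv0$ reads

$$
g(k)\hat\psi(k)+\sum_\iota h_\iota(k)\hat w_\iota(k)=0,\qquad k\in\mathcal J. \tag{8}
$$

We have $\kappa_{kk}=1$, and $\delta/(3N)\le|\kappa_{kj}|\le\delta$ for $j\ne k$. The frequency response from $\psi$ to $y_l$ is $\tilde f_{l,k}=\sum_j\kappa_{kj}f_{l,j}$, and

$$
|\tilde f_{l,k}-f_{l,k}|\le2N\delta\le1/8. \tag{9}
$$

We claim that there are hidden solutions, one for each $l$, with $\langle\psi^2\rangle\le N^2$ and

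$$
\frac1R\sum_ly_l^{(l)}(0)\ge\frac{N^{1/6}}{12\Lambda}-\Lambda, \tag{10}
$$

where $y^{(l)}_l$ is the output $y_l$ of the $l$th solution.

Suppose first that some hidden solution has $\langle\psi^2\rangle\ge N^2$. Scale it down to equality. By (9) and Parseval's identity, $\max_t|y_l(t)|\ge7N/8-\Lambda$ for every $l$. Time shifts and sign changes of this solution give (10).

In the remaining case the bound on $\psi$ is automatic. Also $g(k)\ne0$ for all $k$, since otherwise $w=0$ and any sinusoid $\psi$ of frequency $k$ would give a hidden solution. Define

$$
\Theta_\iota(k)=\frac{h_\iota(k)}{g(k)},\qquad \nu_\iota=\Big(\sum_{k=1}^N|\Theta_\iota(k)|^2\Big)^{1/2}.
$$

**A lower bound on $\sum_\iota\nu_\iota$.** Let $\varrho_j=\sum_l|p_{l,j}|$, and scale $p$ so that $\max_j\varrho_j=1$. Since $\sum_ah_{l,a}(k)e^{\mathrm ij\omega_a}=\kappa_{kj}p_{l,j}$, we get

$$
\sum_\iota|\Theta_\iota(k)|\ge\frac{\max_j|\kappa_{kj}|\varrho_j}{\sum_j|\kappa_{kj}|\varrho_j}. \tag{11}
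$$

The set $S=\{j:\varrho_j\ge\sqrt\delta\}$ is symmetric and has at least two elements. The numerator in (11) is at least $\delta/(3N)$. The terms of the denominator with $j\notin S\cup\{k\}$ add up to at most $2N\delta^{3/2}=\delta/(3N)$. Hence the quotient is at least $1/(|S|+2)\ge1/(2|S|)$.

If $k\in S$, the terms with $j\ne k$ add up to at most $2N\delta\le\varrho_k$, so the quotient is at least $1/2$. Minkowski's inequality now gives

$$
\Big(\sum_\iota\nu_\iota\Big)^2\ge\sum_{k=1}^N\Big(\sum_\iota|\Theta_\iota(k)|\Big)^2\ge\max\Big\{\frac{|S|}8,\frac N{4|S|^2}\Big\}\ge\frac{N^{1/3}}{9}. \tag{12}
$$

**Choice of inputs.** For the $l$th solution put

$$
\Phi_{l,\iota}(t)=\sum_{k\in\mathcal J}\tilde f_{l,k}\Theta_\iota(k)e^{-\mathrm ikt},\qquad
w_\iota=-\Lambda^{-1}\,\mathcal D*\operatorname{sgn}\Phi_{l,\iota},
$$

where the convolution is normalized by the period. Then $\Phi_{l,\iota}$ is real and $|w_\iota|\le1$. Define $\psi$ by (8). Its contribution to $y_l(0)$ is

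$$
\sum_k\tilde f_{l,k}\hat\psi(k)=\Lambda^{-1}\sum_\iota\langle|\Phi_{l,\iota}|\rangle . \tag{13}
$$

Fix $\iota$, let $Z=\sum_{k=1}^Nf_{l,k}\Theta_\iota(k)e^{-\mathrm ikt}$, and let $\mathbb E$ average over $t$ and the solution index $l$. Since $R>N$ is an odd prime, the relations

$$
k_1+k_2=k_3+k_4,\qquad k_1^2+k_2^2\equiv k_3^2+k_4^2\pmod R
$$

force $\{k_1,k_2\}=\{k_3,k_4\}$. Hence $\mathbb E|Z|^4\le2\nu_\iota^4$. For $Y=2\operatorname{Re}Z$ we thus have $\mathbb EY^2=2\nu_\iota^2$ and $\mathbb EY^4\le32\nu_\iota^4$. By Hölder's inequality,

$$
\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\nu_\iota/2 .
$$

By (9), $\mathbb E|\Phi_{l,\iota}-Y|\le\nu_\iota/4$, so $\mathbb E|\Phi_{l,\iota}|\ge\nu_\iota/4$. Together with (12) and (13), this proves (10).

**Starting from rest.** The inputs of these solutions are trigonometric polynomials of degree at most $N$, bounded independently of $p$. So $z$, $\psi$ and $\dot\psi$ are bounded independently of $p$. For a large $T\in2\pi\mathbb N$, replace $(z,w,\psi)$ by

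$$
\frac1{2T}\big(tz,\ tw+E^\dagger z,\ t\psi\big).
$$

This is a solution of (7) that meets the constraints in (ii).

Let $c_lz=y_l/(2R\Lambda)$ for $l\le R$. These rows contribute at most $1/2$ to the sum in (i). Add small multiples of the $n_0$ real coordinates as further rows, so that (i) holds, and assign them the zero solution. By (10),

$$
\sum_ic_iz^i(T)\ge\frac{N^{1/6}}{48\Lambda^2}-\frac14 .
$$

This exceeds $G$ for some $N=O(G^6\log^{12}(2G))$. Finally, $n_0,m,q\le5N^2$. ∎

**Remark 1.** Inequality (12) explains why no hyperplane is good. If $p$ involves many frequencies, then $\psi$ responds strongly to $w$ at each of them. If it involves few, then $\psi$ responds at all $N$ frequencies. The quadratic phases convert either kind of response into a large peak. These phases and the fourth-moment argument are classical [12], [13].

The second lemma is a standard small-gain estimate. It takes the place of the Halanay-type inequality. For given $\eta$ and $t'$, write $[x]=\sup_{0\le t\le t'}e^{\eta t}\|x(t)\|$.

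**Lemma 2.** *Let $H$ be Hurwitz. Suppose that, for some norm $|\cdot|_*$ and some $\theta<1$, the zero-state response of $\dot x=Hx+A_2v$ satisfies $\sup|x|_*\le\theta\sup|v|_*$. Then there are $C,\eta_0>0$ such that the solutions of $\dot x=Hx+A_2x(t-\tau(t))+d(t)$ satisfy*

$$
[x]\le C(\|\phi\|+[d])
$$

*for all $\bar\tau$, all $t'$ and all $0<\eta\le\eta_0/(1+\bar\tau)$.*

*Proof.* Multiplying by $e^{\eta t}$ replaces $H$ by $H+\eta I$, and the peak gain is continuous in $\eta$. The delay costs a further factor $e^{\eta\bar\tau}\le e^{\eta_0}$. For small $\eta_0$, the product of the two is at most some $\theta'<1$. Variation of constants gives $[x]_*\le\theta'[x]_*+C(\|\phi\|+[d])$, where $[\cdot]_*$ is formed with $|\cdot|_*$. ∎

**Remark 2.** Suppose that $\|x(t)\|\le C\|\phi\|e^{-\beta t/2}$ under (2) or (5). Then $\|x\|+\|\dot x\|\le C'\|\phi\|e^{-\beta t_k/2}$ on $[t_k,t_{k+1})$. Hence $\Delta_k=t_{k+1}-t_k$ satisfies $e^{-\beta\Delta_k}\le C''\max\{\Delta_k,\Delta_k^2\}$. As in [7], the inter-event times then have a uniform positive lower bound.

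## IV. Stabilization Limit and Criterion

We first prove the lower bound.

**Theorem 1.** *For every $\Gamma\ge1$ there is a single-input plant $(A_1,A_2,B)$ of dimension $n=O(\Gamma^{49})$ with the following properties.*

*(a) There is a gain $K_0$, with $A_1+BK_0$ Hurwitz, that makes $(A_1,\gamma A_2,B)$ USD for every $|\gamma|\le\Gamma$, both under continuous feedback and under the norm rule (5). Under (5), the inter-event times have a uniform positive lower bound when $\beta(1+\bar\tau)$ is small.*

*(b) No tuning of (2) makes $(A_1,A_2,B)$ USD. More precisely, for every tuning, either some bounded continuous delay gives a solution that does not tend to zero, or $\sup_t\|x(t)\|/\|\phi\|$ is unbounded over the bounded continuous delays.*

*(c) For every tuning that satisfies (4), some bounded continuous delay gives a solution with $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|>0$.*

*Proof.* **The plant.** Apply Lemma 1 with $G=160\Gamma^2$, and divide the rows $c_i$ by $8\Gamma^2$. With $g_i=\int_0^\infty\|c_ie^{At}E\|_1dt>0$, we then have

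$$
\sum_ig_i\le\frac1{8\Gamma^2},\qquad \sum_ic_iz^i(T)\ge20 . \tag{14}
$$

The state is $x=(z,r,\xi)$. Here $r$ is a scalar, and $\xi$ has one component $\xi_{a,i,\pm}$ for each $0\le a\le m$, each $1\le i\le q$ and each sign. Number these components $\xi_1,\xi_2,\dots$, and let $i(k)$ be the index $i$ belonging to $\xi_k$. Define the linear functionals

$$
y_i(x)=c_iz,\qquad w_a(x)=\sum_i(\xi_{a,i,+}-\xi_{a,i,-}),
$$

and put $w=(w_1,\dots,w_m)^\top$. With $v=x(t-\tau(t))$, the plant is

$$
\begin{aligned}
\dot z&=Az+Ew(v)+MF(u-r),\\
\dot r&=-r+w_0(v),\\
\dot\xi_k&=\mu_k\big(-\xi_k+y_{i(k)}(v)\big),\qquad \mu_k=10^{-4k}\mu .
\end{aligned} \tag{15}
$$

It has the form (1), with $n=n_0+1+2(m+1)q=O(\Gamma^{49})$.

Choose $C_z$ with $\|z\|\le C_z\sum_i|c_iz|$, and put $C_1=30(C_z+1)$. Below, $C$ denotes constants determined by $\Gamma$ and the data of Lemma 1. We take $\mu$ small and $M$ large in terms of such constants only, so the plant does not depend on the tuning.

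**Proof of (a).** Let $K_0x=r$. Then $A_1+BK_0$ is block diagonal and Hurwitz. Use the norm

$$
|x|_*=\max\Big\{\max_i\frac{|y_i(x)|}{g_i},\ |r|,\ \max_k\frac{|\xi_k|}{2\Gamma g_{i(k)}}\Big\}.
$$

If $|v|_*\le1$ and $|\gamma|\le\Gamma$, then (14) gives $|\gamma w_a(v)|\le1/2$. Also $|\gamma y_i(v)|\le\Gamma g_i$. So Lemma 2 applies with $\theta=1/2$. Take $d=0$ for continuous feedback. For (5), take $d=BK_0\epsilon$ and $\eta=\min\{\beta/2,\eta_0/(1+\bar\tau)\}$. Remark 2 gives the bound on the inter-event times.

**Plan for (b) and (c).** Fix a tuning. For (b), we may assume that all solutions with bounded continuous delays tend to zero. Since $B^\top PB>0$ and $B$ acts only on $z$, a positive multiple of $B^\top Px$ has the form

$$
s(x)=pz+p_rr+\sum_kp_k\xi_k,\qquad \|p\|=1 .
$$

Take $z_0$ with $\sum_i|c_iz_0|=1$, and let $\phi(t)=\min\{-t,1\}\,(z_0,0,0)$. Then $x(0)=0$, and $\zeta$ is the same for all $\bar\tau\ge1$. Put

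$$
\ell_i(t)=\sup_{t'\le t}|y_i(x(t'))|,\qquad \mathcal L(t)=\sum_i\ell_i(t).
$$

For every delay, (15) gives

$$
|\xi_k|\le\ell_{i(k)},\qquad |w_a(v)|\le2\mathcal L,\qquad |r|\le2\mathcal L,\qquad \|z\|\le C_z\mathcal L . \tag{16}
$$

We construct $\tau$ in stages, starting from $\tau(0)=0$. Let $\theta_0=0$, and let $\theta_j=-1$ for $j<0$. For $j\ge1$, let $\theta_j$ be the first time at which $\mathcal L=2^j$.

Stage $j$ starts at $\theta_j$. Write $L=2^j$ and $\rho=L/3$. The stage is a finite list of maneuvers, which is abandoned as soon as $\mathcal L=2L$. We assume that the list is completed with $\mathcal L<2L$ and derive a contradiction.

From now on, constants in $O(\cdot)$ may depend on the plant and the tuning, but not on $j$. The same holds for a small number $\varepsilon>0$. Since $\|\dot x\|=O(L)$, we can begin the stage by moving $t-\tau(t)$ into $[\theta_{j-1},\theta_j]$ before $\mathcal L$ doubles.

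**Step 1: storing a cube of inputs.** The components of $\xi$ can be set almost independently. Given states $X_k$, apply $v=X_k$ for a time $6/\mu_k$, in order of decreasing $k$. Let $Y_k$ bound the initial value of $|\xi_k|$ and all the numbers $|y_{i(k)}(X_{k'})|$. The later intervals last at most $6/(9999\mu_k)$ in total, so at the end

$$
|\xi_k-y_{i(k)}(X_k)|\le2Y_k\big(e^{-6}+6/9999\big)\le Y_k/100 . \tag{17}
$$

Let $X_i^+$ and $X_i^-$ maximize and minimize $y_i$ on $x([\theta_{j-1},\theta_j])$. For $j\ge1$, the oscillation of $y_i$ on this interval is at least $\ell_i(\theta_j)-\ell_i(\theta_{j-1})$. Therefore

$$
\sum_i\big(y_i(X_i^+)-y_i(X_i^-)\big)\ge L/2,
$$

and this also holds for $j=0$.

For each sign vector $\varsigma\in\{\pm1\}^{m+1}$ in turn, replay the above input with $X_i^{\pm\varsigma_a}$ assigned to $\xi_{a,i,\pm}$. By (16) and (17), the ideal result has $\varsigma_aw_a\ge L/2-4L/100$. A sufficiently accurate replay thus reaches a state $X^\varsigma$ with $\varsigma_aw_a(X^\varsigma)\ge\rho$ for all $a$.

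Let $\mathcal X$ be the convex hull of the states $X^\varsigma$. By separation, its image under $(w_0,w)$ contains the cube $\mathcal W=[-\rho,\rho]^{m+1}$. Put

$$
\bar y_k=\max_{\mathcal X}|y_{i(k)}|,\qquad \Sigma=\sum_k|p_k|\bar y_k .
$$

**Step 2: resetting.** At any point of the stage, we can continue the delay until $\|x\|+|u|=O(\varepsilon L)$. We first make $\|x\|$ and $\|v\|$ at most $\varepsilon L$ on an interval of unit length.

For (b), move $\tau$ to zero and wait. Keeping $\tau=0$ forever would give a bounded delay, so by assumption the solution tends to zero.

For (c), hold $t-\tau(t)$ at $\theta_{\max\{j-J,0\}}$, where $J\ge1$ is a fixed integer. Then $\|v\|=O(2^{-J}L)$. By (2) and (4),

$$
\dot V\le-cV+O(4^{-J}L^2)+\zeta
$$

for some $c>0$. For large $J$, the required smallness follows after a waiting time independent of $j$.

If the unit interval contains an event, then $|u|\le\|K\|\varepsilon L$ at its end. Otherwise $u$ is constant on it, and integrating (1) gives $u=O(\varepsilon L)$.

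**Step 3: the case $\Sigma+|p_r|L\ge C_1L$.** Here we fix the sign of $s$ and make $r$ oscillate, so that the monotone input $u$ cannot follow $r$.

Reset, and call the resulting state $X^0$. For each $k$, take a point of $\mathcal X$ at which $|y_{i(k)}|=\bar y_k$. Group the indices according to the sign of $p_ky_{i(k)}$ at these points. One group carries at least half of $\Sigma$; call its sign $\varsigma_*$. Replay the input of (17), using the chosen points for this group and $X^0$ for the other indices. This gives

$$
\varsigma_*\sum_kp_k\xi_k\ge0.49\,\Sigma-O(\varepsilon L).
$$

Restart the clock at $0$. On $[0,7\pi]$, replay an input in $\mathcal X$ with

$$
w_0(v)=\pm\frac\rho4(2+\sin t+\cos t),
$$

where the sign is chosen so that $\pm\varsigma_*p_r\ge0$. Since $|r(0)|\le12\rho$, an accurate replay gives

$$
\Big|r(t)\mp\frac\rho4(2+\sin t)\Big|\le\frac\rho{100},\qquad 4\pi\le t\le7\pi . \tag{18}
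$$

Meanwhile $\sum_kp_k\xi_k$ changes by at most $14\pi\mu\Sigma+O(\varepsilon L)$. These estimates hold whatever events occur, because $u$ does not enter the equations for $r$ and $\xi$.

For $\mu\le1/200$ and small $\varepsilon$, it follows that on $[4\pi,7\pi]$

$$
\varsigma_*\,s(x)\ge\frac\Sigma4+\frac{|p_r|L}{15}-L-2C_zL>0 .
$$

By (6), $u$ is monotone on this interval.

Consider the means over $[4\pi,5\pi]$, $[5\pi,6\pi]$ and $[6\pi,7\pi]$. By (18), the middle mean of $r$ differs from both outer means by at least $\rho/4$, in the same direction. Integrating the first equation of (15) and using (16) shows that each mean of $u-r$ has modulus at most $CL/M$. For large $M$ this is below $\rho/10$. The three means of $u$ are then not monotone, which is a contradiction.

**Step 4: the case $\Sigma+|p_r|L<C_1L$.** Here we run the solutions of Lemma 1(ii) without causing an event. For each $i=1,\dots,q$, reset and then proceed as follows.

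*Reaching the hyperplane.* For $X\in\mathcal X$ with $w_0(X)=0$, the input $v=X$ contributes

$$
pEw(X)+\sum_kp_k\mu_ky_{i(k)}(X)
$$

to $\dot s$. The first term can be made equal to $\pm\rho\|pE\|_1$, and $\|pE\|_1\ge1/C$ because $E$ is surjective. The second term has modulus at most $\mu C_1L$.

By linearity, for small $\mu$ one of the states $X^\varsigma$ contributes at least $L/C$ in the direction that moves $s$ toward zero. Within time $\varepsilon$, move $t-\tau(t)$ to the time at which this state was visited, and hold it there. At time $t$ after the reset we have $\|x\|+|u|=O((\varepsilon+t)L)$, and the other terms of $\dot s$ obey the same bound. For small $\varepsilon$, $s$ therefore vanishes at some $t=O(\varepsilon)$.

Restart the clock at that time. Then $s(x(0))=0$, and both $x(0)$ and the held input $u_0$ are $O(\varepsilon L)$.

*An input that keeps $s=0$.* Regard (15) on $[0,T]$ as a linear system with inputs $u$ and $v$. Let $\bar x$ be its response from $x(0)$ to $u\equiv u_0$ and $v\equiv0$. Then $\bar x=O(\varepsilon L)$ in the $C^1$ norm. We seek $v(t)\in\mathcal X$ whose zero-state response $(z,r,\xi)$, with $u\equiv0$, satisfies

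$$
r=-\frac{\rho}{2M}\psi^i,\qquad z=\frac\rho2z^i+\vartheta p^\top,\qquad
\vartheta:=-s(\bar x)+\frac{\rho p_r}{2M}\psi^i-\sum_kp_k\xi_k .
$$

The sum of the two responses then has $s\equiv0$. Since $\vartheta(0)=0$, it suffices to arrange that

$$
w_0(v)=-\frac\rho{2M}(\dot\psi^i+\psi^i),\qquad
w(v)=\frac\rho2w^i+E^\dagger(\dot\vartheta I-\vartheta A)p^\top . \tag{19}
$$

This equation is implicit, because $\xi$ depends on $v$.

To solve it, choose preimages in $\mathcal X$ of the vertices of $\mathcal W$ and interpolate multilinearly. This gives a right inverse $\Psi:\mathcal W\to\mathcal X$ of $(w_0,w)$, and $y_{i(k)}\circ\Psi$ has Lipschitz constant at most $(m+1)\bar y_k/\rho$. For a continuous function $\mathbf w:[0,T]\to\mathcal W$, put $v=\Psi(\mathbf w)$, compute $\xi$ and $\vartheta$, and let $\mathcal T\mathbf w$ be the pair of right-hand sides in (19).

We have $|\xi_k|\le\mu T\bar y_k$ and $|\dot\xi_k|\le2\mu\bar y_k$. Since $\Sigma<C_1L$ and $|p_r|<C_1$, this yields

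$$
|\vartheta|+|\dot\vartheta|\le C(\mu+M^{-1})L+O(\varepsilon L). \tag{20}
$$

The same estimate for differences shows that $\mathcal T$ has Lipschitz constant at most $C\mu$ in the supremum norm. For small $\mu$, $M^{-1}$ and $\varepsilon$, the function $\mathcal T\mathbf w$ takes values in $\mathcal W$ and $\mathcal T$ is a contraction. Its fixed point solves (19).

*Replaying this input.* With $u\equiv u_0$, accurate replays of $v$ make $2B^\top Px\,(u_0-Kx)$ uniformly as small as we wish. In particular, it stays below the minimum of $\zeta$ over the run. So no event occurs, and the solution with $u\equiv u_0$ is the true closed-loop solution.

By (20), for small $\mu$, $M^{-1}$ and $\varepsilon$, the run ends with

$$
y_i(x)\ge\frac\rho2c_iz^i(T)-\frac Lq .
$$

After all $q$ runs, (14) gives $\mathcal L\ge10L/3-L>2L$, which is a contradiction.

**Step 5: conclusion.** Every stage therefore ends, after a finite time, with $\mathcal L$ doubled. Freezing $\tau$ after $\theta_j$ gives a bounded continuous delay whose solution reaches $\mathcal L=2^j$ from the same initial function. This proves (b).

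Under (4), every stage lasts at most a time $T^*$ independent of $j$, and stage $j$ uses only times from $\theta_{j-J-1}$ onward. Hence $\tau\le(J+2)T^*+1$. Solutions grow at most exponentially, so $\theta_j\to\infty$ and $\tau$ is defined and continuous on $[0,\infty)$. Finally, $\mathcal L(jT^*)\ge2^j$, which proves (c). ∎

**Remark 3.** The proof of (b) uses the rule only through (6). It therefore covers every causal rule that samples $Kx$ only at times when $2x^\top PBK\epsilon\ge\zeta(t)$. Enforcing a waiting time, checking (2) periodically, or adding a nonnegative dynamic variable to the threshold as in [3] does not remove the obstruction.

Next, we show that the dimension in Theorem 1 must grow with $\Gamma$.

**Theorem 2.** *Let $B$ have full column rank, and let $\Gamma\ge3n^{3/2}$. Suppose that $A_1+BK_0$ is Hurwitz and that the continuous feedback $u=K_0x$ makes $(A_1,\Gamma A_2,B)$ USD. Then there is $P>0$ such that, for all $\sigma\ge0$ and $\alpha,\beta>0$, rule (2) with $K=-\lambda B^\top P$ makes $(A_1,A_2,B)$ USD for all sufficiently large $\lambda$. The inter-event times have a uniform positive lower bound when $\beta(1+\bar\tau)$ is small.*

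*Proof.* **Choice of $P$.** Put $H=A_1+BK_0$. For a set $X$, let $\mathcal R(X)$ consist of the integrals $\int_0^\infty e^{Ht}\Gamma A_2v(t)\,dt$ with piecewise continuous $v(t)\in X$. Let $X_0$ be the unit ball, and let $X_{k+1}$ be the closed convex hull of $X_k\cup\mathcal R(X_k)$.

For every $k$ and $\varepsilon>0$, there is a solution of the continuous loop on a finite interval, with $\|\phi\|\le1$, whose past has a convex hull within $\varepsilon$ of every point of $X_k$. For $k=0$, let $\phi$ pass through a fine net of $X_0$. For the induction step, approach the points of a finite net of $\mathcal R(X_k)$ one after another by long replays. The starting state of each replay is forgotten because $H$ is Hurwitz.

The overshoot constant therefore bounds all the sets $X_k$. The closure $X$ of their union is a symmetric convex body with $\mathcal R(X)\subset X$. By John's theorem [14], there are linear coordinates in which $X$ contains the unit ball and lies in the ball of radius $\sqrt n$. We use these coordinates, since rule (2) is invariant under such changes.

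The Euclidean peak gain of $\dot x=Hx+A_2v$ is now at most $\sqrt n/\Gamma$. Testing with sinusoids gives

$$
\sup_\omega\|(\mathrm i\omega I-H)^{-1}A_2\|\le\frac{\sqrt{2n}}\Gamma<g:=\frac{0.48}{n}.
$$

For Hurwitz $H$, the strict bounded real lemma [15] states that this supremum is below $g$ exactly when some $P>0$ satisfies

$$
H^\top P+PH+I+g^{-2}PA_2A_2^\top P<0 . \tag{21}
$$

**Motion along $\ker B^\top P$.** Let the columns of $U$ form a basis of $\ker B^\top P$ with $U^\top PU=I$. Put $H_0=U^\top PA_1U$ and $E_0=U^\top PA_2$. Then (21) gives

$$
H_0^\top+H_0+U^\top U+g^{-2}E_0E_0^\top<0 .
$$

So $H_0$ is Hurwitz, and the observability and controllability Gramians of $(H_0,E_0,U)$ satisfy $W_o\le I$ and $W_c\le g^2I$. Splitting $e^{H_0t}$ into two equal factors and applying the Cauchy–Schwarz inequality gives

$$
\int_0^\infty\|Ue^{H_0t}E_0\|\,dt\le2\sqrt{\operatorname{tr}W_o\,\operatorname{tr}W_c}\le2ng<1 . \tag{22}
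$$

Let $\chi=U^\top Px$ and $s=B^\top Px$, so that $x=U\chi+B(B^\top PB)^{-1}s$. For every input $u$,

$$
\dot\chi=H_0\chi+E_0U\chi(t-\tau)+d,\qquad \|d\|\le C\big(\|s(t)\|+\|s(t-\tau)\|\big).
$$

Apply Lemma 2 with the norm $\|U\chi\|$ and $\eta=\min\{\beta/2,\eta_0/(1+\bar\tau)\}$. We obtain

$$
[x]\le C(\|\phi\|+[s]). \tag{23}
$$

Here and below, $C$ is independent of $\lambda$ and $\bar\tau$. If $B$ is square, (23) is immediate and we take $\eta_0=1$.

**Motion across $\ker B^\top P$.** Rule (2) ensures that $2s^\top(u+\lambda s)\le\sigma V+\zeta$. Hence $W=s^\top(B^\top PB)^{-1}s$ satisfies

$$
\dot W\le-2\lambda\|s\|^2+C\big(\|x(t)\|^2+\|x(t-\tau)\|^2\big)+\zeta .
$$

For large $\lambda$, it follows that $[s]^2\le C\|\phi\|^2+C[x]^2/\lambda$. Combining this with (23) and increasing $\lambda$ gives $[x]\le C\|\phi\|$ on every finite interval. So the loop is USD. Remark 2 applies when $\eta=\beta/2$. ∎

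**Remark 4.** By Theorem 1, the factor $3n^{3/2}$ cannot be replaced by any function that is $o(n^{1/49})$, even for a single input. Estimate (22) is a version of the classical comparison between peak and root-mean-square gains [16], [17].

## V. Examples

The first example shows, for one tuning, how a solution can escape along $\ker B^\top P$. The second separates the conservatism of the LMI from that of the rule.

**Example 1.** Consider

$$
\dot x_1=-x_1+\tfrac54\big(x_1(t-\tau)-x_2(t-\tau)\big),\qquad \dot x_2=u,
$$

with $K=[1\ \ {-1}]$ and $P=I$. Inequality (4) holds for $\sigma<1$. Since $\frac54\int_0^\infty|1-t|e^{-t}dt=\frac5{2e}<1$, Lemma 2 applies with the norm $\max\{|x_1-x_2|,|x_1|/2\}$. So continuous feedback is USD.

Now use rule (2) with $\tau\equiv1$ and $\phi(t)=(-t,0)^\top$. The first sample gives $u=0$. Hence $B^\top Px=x_2\equiv0$, and no further event occurs. The remaining equation is $\dot x_1=-x_1+\frac54x_1(t-1)$, whose solution grows exponentially. In the plants of Theorem 1, failure cannot be avoided by changing $K$ or $P$.

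**Example 2.** Let $A_1=\operatorname{diag}(-1,-\kappa,1)$, $A_2=\operatorname{diag}(0,\gamma\kappa,0)$ and $B=(0,0,1)^\top$, with $\kappa,\gamma>0$. By Lemma 2, the feedback $u=-2x_3$ is USD whenever $\gamma<1$. Theorem 2 therefore provides a working tuning of (2) for all $\gamma\le1/16$ and all $\kappa$.

On the other hand, multiply (3) on both sides by $\operatorname{diag}(P^{-1},P^{-1})$. The first diagonal entry gives $b<2$. The principal minor in rows 2 and 5 gives $\gamma^2\kappa^2<2b\kappa$. So the LMI requires $\gamma<2/\sqrt\kappa$, and its loss is unbounded in dimension three.

## VI. Conclusions

For stability under all bounded continuous delays with a common overshoot constant, the one-sided quadratic rule cannot match linear feedback or a norm rule within any constant factor. Its worst-case loss relative to continuous linear feedback is at most $3n^{3/2}$ and is not $o(n^{1/49})$.

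The correct exponent remains open. For tunings that violate (4), we have excluded stability with a common overshoot constant, but we have not shown divergence under a single bounded delay. The delays in Theorem 1 also depend on the tuning and vary rapidly, so the loss under constant or slowly varying delays is a separate question.
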